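# A Short Proof of Viscosity Approximation Theorems for Cesàro Means of Nonexpansive Nonself-Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex subset of a real Hilbert space $H$, let $T:C\to H$ be a nonexpansive mapping with a fixed point, and let $f:C\to C$ be a contraction. Wangkeeree showed that one implicit and two explicit viscosity schemes built from Cesàro means converge strongly to the point $z=P_{F(T)}f(z)$, provided that their parameters tend to zero and, for the explicit schemes, have a divergent sum. We derive all three results, under the same hypotheses, from one estimate: each ball of $C$ centered at $z$ is mapped into itself by every sufficiently late step of the scheme. The proof uses only the basic properties of metric projections, Banach's contraction principle, and one extraction of a weakly convergent subsequence.

## 1. Introduction

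In what follows, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P$ is the metric projection onto $C$. We fix a *nonexpansive* mapping $T:C\to H$ and a *contraction* $f:C\to C$ with coefficient $\alpha\in(0,1)$, so that

$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\alpha\|x-y\|\quad\forall x,y\in C. \tag{1.1}$$

The fixed point set of a mapping $S$ is written $F(S)$, and we always assume that $F(T)\ne\emptyset$.

Given $\{t_n\}\subseteq(0,1)$, $\{\alpha_n\}\subseteq[0,1]$, and $y_0,z_0\in C$, we are concerned with the schemes

$$x_n=t_nf(x_n)+(1-t_n)\frac1n\sum_{j=1}^n(PT)^jx_n,\quad n\ge1, \tag{1.2}$$

$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)\frac1{n+1}\sum_{j=0}^n(PT)^jy_n,\quad n\ge0, \tag{1.3}$$

$$z_{n+1}=\frac1{n+1}\sum_{j=0}^nP\big(\alpha_nf(z_n)+(1-\alpha_n)(TP)^jz_n\big),\quad n\ge0. \tag{1.4}$$

For self-mappings and constant $f$, schemes of the first two kinds go back to Shimizu and Takahashi [1, 2]. Matsushita and Kuroiwa [3] treated (1.3) and (1.4) for nonself-mappings, still with constant $f$. Replacing the constant by a contraction is the viscosity method of Moudafi [4] and Xu [5]. Wangkeeree brought these lines of work together as follows.

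**Theorem 1.1** [6, Theorems 3.1–3.3]. *Under the assumptions above, exactly one $z\in F(T)$ satisfies*

$$\langle(I-f)z,\,q-z\rangle\ge0\quad\forall q\in F(T), \tag{1.5}$$

*or equivalently $z=P_{F(T)}f(z)$. If $t_n\to0$, then $\{x_n\}$ converges strongly to $z$. If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then so do $\{y_n\}$ and $\{z_n\}$.*

The proof in [6] quotes five lemmas from [5, 7] and treats the sequences separately. For $\{x_n\}$, it proves boundedness, upgrades a weakly convergent subsequence to a strongly convergent one, verifies (1.5) for the limit, and compares cluster points. For $\{y_n\}$, it proves boundedness again, then a limit superior inequality, and then a recursive inequality to which a lemma on real sequences applies. The case of $\{z_n\}$ is left to analogy.

Another route is the reduction of Suzuki [8] (see also [9]), which deduces the convergence of schemes such as (1.2) and (1.3) from the case of constant $f$. That reduction is short, but it takes the convergence theorems for constant $f$ as its input.

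Our aim is to prove all of Theorem 1.1 by a single argument, which concerns the mappings that define the schemes instead of the sequences they generate. We show that these mappings eventually leave any given ball about $z$ invariant (Lemma 3.1). Their fixed points then lie in the ball, which settles (1.2), and every orbit approaches an orbit trapped in the ball, which settles (1.3) and (1.4). We never need to bound the three sequences beforehand, to examine their cluster points, or to treat constant $f$ first. A product of Lipschitz constants takes the place of the recursive inequality and its lemma.

The two lemmas of Section 2 are known in substance, and we prove them in full. The contribution of this note is Lemma 3.1 and its use, which we have not seen elsewhere.

## 2. Preliminaries

The metric projection $P_K$ onto a nonempty closed convex set $K\subseteq H$ is nonexpansive, and for $x\in H$ and $p\in K$,

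$$p=P_Kx\iff\langle x-p,\,q-p\rangle\le0\quad\forall q\in K. \tag{2.1}$$

We work with $PTP$ and $TP$, both of which are nonexpansive self-mappings of $H$. The identification of their fixed points is essentially due to Matsushita and Kuroiwa [7]. The convexity of $F(T)$ is classical.

**Lemma 2.1.** *Let $T:C\to H$ be nonexpansive with $F(T)\ne\emptyset$. Then $F(T)$ is closed and convex, and $F(PTP)=F(TP)=F(T)$.*

*Proof.* Closedness follows from continuity. If $m$ lies on the segment joining $p,q\in F(T)$, then the closed balls about $p$ and $q$ with radii $\|m-p\|$ and $\|m-q\|$ meet only at $m$. Both contain $Tm$, so $Tm=m$.

Let $S$ be $PTP$ or $TP$. Clearly $F(T)\subseteq F(S)$. Conversely, let $Sw=w$ and put $u=Pw$, so that $u=PSw=PTu$. For $q\in F(T)$, (2.1) gives

$$\|Tu-u\|^2+\|u-q\|^2\le\|Tu-q\|^2\le\|u-q\|^2. \tag{2.2}$$

Hence $u\in F(T)$, and $w=Sw=Su=u$. □

By Lemma 2.1, $P_{F(T)}f$ is a well-defined contraction on $C$. *From now on, $z$ denotes its unique fixed point.* By (2.1), $z$ is the only solution of (1.5) in $F(T)$.

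The next lemma is a variant of the ergodic lemmas in [2, 7]. Its telescoping computation is the standard one of nonlinear ergodic theory; see Baillon [10] and Brézis and Browder [11].

**Lemma 2.2.** *Let $S:H\to H$ be nonexpansive with $S0=0$, and let $v\in H$ satisfy $\langle v,q\rangle\le0$ for all $q\in F(S)$. Fix $k\in\{0,1\}$ and put $A_n=\frac1{n-k+1}\sum_{j=k}^nS^j$. Then for any $r,\epsilon>0$ there is $N$ such that*

$$\langle v,A_nx\rangle\le\epsilon\quad\text{whenever } n\ge N \text{ and } \|x\|\le r. \tag{2.3}$$

*Proof.* Otherwise, for infinitely many $n$ there is $u_n$ with $\|u_n\|\le r$ and $\langle v,A_nu_n\rangle>\epsilon$. Since $\|S^ju_n\|\le r$ for all $j$, a subsequence of $\{A_nu_n\}$ converges weakly to some $w$, and $\langle v,w\rangle\ge\epsilon$. For each $j$,

$$\begin{aligned}
\|w-Sw\|^2+2\langle S^ju_n-w,\,w-Sw\rangle&=\|S^ju_n-Sw\|^2-\|S^ju_n-w\|^2\\
&\le\|S^ju_n-Sw\|^2-\|S^{j+1}u_n-Sw\|^2.
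\end{aligned} \tag{2.4}$$

Averaging over $j=k,\dots,n$ yields

$$\|w-Sw\|^2+2\langle A_nu_n-w,\,w-Sw\rangle\le\frac{(r+\|Sw\|)^2}{n-k+1}. \tag{2.5}$$

In the limit along the subsequence, we get $Sw=w$. Thus $\langle v,w\rangle\le0$, a contradiction. □

## 3. Main results

For $S\in\{PTP,TP\}$, $k\in\{0,1\}$, and $\{\lambda_n\}\subseteq[0,1]$, define $G_n:C\to C$ by

$$G_nx=\frac1{n-k+1}\sum_{j=k}^nP\big(\lambda_nf(x)+(1-\lambda_n)S^jx\big),\quad n\ge k. \tag{3.1}$$

If $S=PTP$ and $x\in C$, then $S^jx=(PT)^jx\in C$, so the outer projection has no effect. The three schemes therefore take the following forms.

| Scheme | Form | $S$ | $k$ | $\lambda_n$ |
|---|---|---|---|---|
| (1.2) | $x_n=G_nx_n$ | $PTP$ | $1$ | $t_n$ |
| (1.3) | $y_{n+1}=G_ny_n$ | $PTP$ | $0$ | $\alpha_n$ |
| (1.4) | $z_{n+1}=G_nz_n$ | $TP$ | $0$ | $\alpha_n$ |

Because $P$ and $S$ are nonexpansive,

$$\|G_nx-G_ny\|\le\big(1-(1-\alpha)\lambda_n\big)\|x-y\|\quad\forall x,y\in C. \tag{3.2}$$

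**Lemma 3.1.** *Let $G_n$ be given by (3.1), with $\lambda_n\to0$. For each $r>0$, the set $B_r=\{x\in C:\|x-z\|\le r\}$ satisfies $G_n(B_r)\subseteq B_r$ for all sufficiently large $n$.*

*Proof.* Since $G_n$ is built from $P$, $T$, and $f$ by compositions and convex combinations, we may move the origin and assume that $z=0$. Then $P0=S0=0$. By (1.5) and Lemma 2.1, $\langle f(0),q\rangle\le0$ for all $q\in F(S)$.

Apply Lemma 2.2 with $v=f(0)$ and $\epsilon=(1-\alpha)r^2/2$, and let $n\ge N$ and $x\in B_r$. The vectors $S^jx$ and $A_nx$ have norm at most $r$, so

$$\langle f(x),A_nx\rangle=\langle f(x)-f(0),A_nx\rangle+\langle f(0),A_nx\rangle\le\alpha r^2+\epsilon=r^2-\epsilon. \tag{3.3}$$

Also $\|f(x)\|\le M$, where $M=\|f(0)\|+r$. Using the convexity of $\|\cdot\|^2$ and the bound $\|Py\|\le\|y\|$, and then expanding the squares, we obtain

$$\begin{aligned}
\|G_nx\|^2&\le\frac1{n-k+1}\sum_{j=k}^n\big\|\lambda_nf(x)+(1-\lambda_n)S^jx\big\|^2\\
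&\le\lambda_n^2M^2+2\lambda_n(1-\lambda_n)(r^2-\epsilon)+(1-\lambda_n)^2r^2\\
&=(1-\lambda_n^2)r^2-\lambda_n\big[2(1-\lambda_n)\epsilon-\lambda_nM^2\big].
\end{aligned} \tag{3.4}$$

The quantity in square brackets does not depend on $x$ and tends to $2\epsilon>0$. Hence, for all large $n$, $\|G_nx\|\le r$ for every $x\in B_r$. □

The next two theorems are the convergence assertions of Theorem 1.1.

**Theorem 3.2.** *Suppose that $T:C\to H$ is nonexpansive with $F(T)\neq\emptyset$, that $f:C\to C$ is a contraction, and that $\{t_n\}\subseteq(0,1)$ tends to $0$. Then (1.2) defines a unique sequence $\{x_n\}$ in $C$, and this sequence converges strongly to $z$.*

*Proof.* By (3.2), $G_n$ is a contraction on $C$, and $x_n$ is its unique fixed point. Let $r>0$. For large $n$, Lemma 3.1 shows that $G_n$ is also a contraction of the nonempty closed set $B_r$ into itself, so its fixed point lies in $B_r$. That is, $\|x_n-z\|\le r$. □

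For the explicit schemes we compare two orbits, a familiar device in this subject (see, e.g., [8]).

**Theorem 3.3.** *Suppose that $T:C\to H$ is nonexpansive with $F(T)\neq\emptyset$, that $f:C\to C$ is a contraction, and that $\{\alpha_n\}\subseteq[0,1]$ satisfies $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then, for all $y_0,z_0\in C$, the sequences (1.3) and (1.4) converge strongly to $z$.*

*Proof.* Let $\{u_n\}$ be either sequence, so that $u_{n+1}=G_nu_n$. Given $r>0$, use Lemma 3.1 to choose $N$ with $G_n(B_r)\subseteq B_r$ for all $n\ge N$. The orbit defined by $w_N=z$ and $w_{n+1}=G_nw_n$ stays in $B_r$. Hence, by (3.2),

$$\|u_n-z\|\le r+\|u_n-w_n\|\le r+\|u_N-z\|\prod_{i=N}^{n-1}\big(1-(1-\alpha)\alpha_i\big)\quad\forall n>N. \tag{3.5}$$

The product is at most $\exp\big(-(1-\alpha)\sum_{i=N}^{n-1}\alpha_i\big)$, which tends to $0$. Thus $\limsup_n\|u_n-z\|\le r$ for every $r>0$. □
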